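# Rate-Distortion Analysis of Memory in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory it takes to learn a stochastic contextual bandit with $N$ states and $K\le N$ actions. Let $I_\rho(S;A)$ be the mutual information between states and actions under a policy $\rho$. We construct a learner that never holds more than $B$ nats and has regret $\tilde O(\sqrt{NKT})$ after $T$ rounds against every policy with $NI_\rho(S;A)\le B-\tilde O(\sqrt{NK})$. The budget covers the stored policy and all statistics, and it may be far below one bit per state. Conversely, in every problem, once the states are suitably relabeled, no learner with $B$ nats outperforms the best policy with $NI_\rho(S;A)\le B+K\ln(N+1)$. Hence the rate-distortion function gives the trade-off between memory and reward with the exact leading constant. It is attained at the minimax regret rate of learners with unlimited memory, up to logarithmic factors.

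## 1 Introduction

In a contextual bandit the learner sees a state, chooses an action, and observes the reward of that action only. The state may identify a user or a search query, and the action may be an advertisement. In such applications the states can be so numerous that even one counter per state is too expensive.

Seldin et al. (2011) bounded the regret of a policy $\rho$ in terms of $NI_\rho(S;A)+K\ln(NK)$. This quantity bounds a KL-divergence to a prior, so it is essentially a code length: that many nats describe a lookup table drawn from $\rho$. Their algorithm, however, stores $NK$ reward estimates no matter how little side information it uses. We ask whether a policy can be *learned* in the space that it takes to *store* it.

We show that it can. With memory $NI_\rho(S;A)+\tilde O(\sqrt{NK})$ the regret against $\rho$ is $\tilde O(\sqrt{NKT})$, and the factor one in front of $NI_\rho(S;A)$ cannot be reduced. The learner knows neither the state distribution nor which policies are worth their space.

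The use of mutual information as the complexity of a policy was proposed by Tishby and Polani (2010), and in cognitive science it is read as a demand on memory (Lai and Gershman, 2021). Coding theorems justify this reading for an agent that is handed its policy. They do not cover an agent that has to find it, and in general the two tasks differ. A parity function on $n$ variables takes $n$ bits to store, but learning it from random examples takes $\Omega(n^2)$ bits or exponentially many samples (Raz, 2016).

In our setting the difficulty is that statistics and policy compete for space. Examining a few states at a time is slow, and examining many displaces the policy that collects the reward. We resolve this by learning the price of memory and sizing the workspace accordingly. The construction uses the algorithm of Blahut (1972) and Arimoto (1972), one-shot channel simulation (Harsha et al., 2010, Braverman and Garg, 2014, Li and El Gamal, 2018), and comparisons with a stored incumbent action, as in small-space bandit algorithms (Liau et al., 2018, Assadi and Wang, 2020).

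Section 2 gives the definitions, and Section 3 states the results and the algorithm. Section 4 works out an example, Section 5 proves the theorems, and Section 6 concludes. The lemmas are proved in the supplementary material at the end.

## 2 Definitions

There are $N$ states and $K$ actions, with $2\le K\le N$. In round $t$ a state $S_t$ is drawn independently from a distribution $p$. The learner plays $A_t$ and receives $R_t\in[0,1]$, drawn from a fixed distribution with mean $R(A_t,S_t)$. We call $p$ together with the reward distributions a *problem*. Put $L=\lceil\ln(NKT)\rceil$.

A policy $\rho(a|s)$ has reward $R(\rho)=\sum_{s,a}p(s)\rho(a|s)R(a,s)$. A deterministic policy $h$ is called a *table*. As in Seldin et al. (2011), information is measured under the uniform distribution on states:
$$\bar\rho(a)=\frac1N\sum_s\rho(a|s),\qquad I_\rho=I_\rho(S;A)=\frac1N\sum_s \mathrm{KL}(\rho(\cdot|s)\|\bar\rho).$$
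The rate-distortion function of the problem, written in terms of reward, is
$$V(x)=\max\{R(\rho):NI_\rho\le x\}.$$

A *learner with memory $B$* carries between rounds a variable $M_t$ with at most $e^B$ values, starting from a fixed $M_0$. The action $A_t$ is a function of $t$, $M_{t-1}$, $S_t$, and fresh private randomness. The variable $M_t$ is a function of the same arguments and $R_t$. These functions may depend on $N,K,T,B$, but not on the problem. Computation within a round is not restricted.

For $\gamma\ge0$ and a distribution $q$ over actions define
$$Z_s(\gamma,q)=\sum_a q(a)e^{\gamma p(s)R(a,s)},\qquad \Phi_\gamma(q)=\sum_s\ln Z_s(\gamma,q),\qquad \Psi(\gamma)=\max_q\Phi_\gamma(q).$$
The variational formula for the KL-divergence with $q=\bar\rho$ gives
$$\gamma R(\rho)-NI_\rho\le\Psi(\gamma).\tag{1}$$
We call $q$ a *prior* if $q(a)\ge1/(NK)$ for all $a$.

## 3 Main Results

**Theorem 1.** *There is an absolute constant $c$ such that for all $N,K,T,B$ some learner with memory $B$ has the following property. In every problem, simultaneously for all policies $\rho$ that satisfy*
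$$NI_\rho(S;A)+c\sqrt{NKL^3}\le B,\tag{2}$$
*we have*
$$T\,R(\rho)-\mathbb E\sum_{t=1}^TR_t\le c\sqrt{NKL^3\,T}.\tag{3}$$

**Theorem 2.** *For every learner with memory $B$ and every problem there is a relabeling of the states under which*
$$\mathbb E\sum_{t=1}^TR_t\le T\,V\big(B+K\ln(N+1)\big).$$

We now describe the learner. We may assume that $B$ is an integer and, by randomized rounding, that rewards are binary. We may also assume that $N$ and $K$ are powers of two. For this, duplicate actions and add states of probability zero in which $\rho$ plays $\bar\rho$; neither $R(\rho)$ nor $NI_\rho$ changes.

Let $d=\log_2K$ and $\varepsilon=e^{-5L}$. Let $m$ be the least power of two that is at least $\min\{N,\sqrt{NKL}\}$. Then $K\le m\le N$ and $NK\le m^2$.

For now the learner has a free read-only random tape, which we remove in Section 5. The tape fixes a uniformly random ordering of the states, which is cut into *blocks* of $m$ states. The actions are the leaves of a binary tree of depth $d$, and a node is identified with its set of leaves. The learner stores a compressed table and plays it unless instructed otherwise.

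The five procedures below have a learning rate $\eta$ and an integer parameter $\gamma\ge0$. They work in parallel on a *batch* of $b=b(\gamma)$ states, where $b(\gamma)$ is the least power of two that is at least $\max\{m,\eta\gamma\}$.

**Duel.** A *slot* consists of $16b/\eta^2$ rounds, of which the first $\mathrm{Poisson}(2\gamma/\eta)$ are *active*. Each state of the batch has a challenger $a$, an incumbent $z$, and a counter $D=0$. When the state appears in an active round, a fair coin selects $a$ or $z$. The reward is added to $D$ if $a$ is played and subtracted if $z$ is played. If $D$ reaches $-C$, where $C=5L/\eta$, the duel is abandoned and $z$ is played in the remaining active visits. The *score* $X_a$ is $0$ if the duel was abandoned and $e^{\eta D}$ otherwise. If $a=z$, we play $z$ and set $X_z=1$.

**Tournament.** Given a prior $q$, an internal node $G$, and an incumbent $z\in G$, the actions of $G$ challenge $z$ in successive slots. For each child of $G$ we keep a running total of $q(a)X_a$ and one candidate action. Totals are floating-point numbers, rounded down with relative error at most $\varepsilon$. If $a$ raises its total by $y_a>0$, it becomes the candidate with probability $y_a/(\text{new total})$. Let $\pi(a)=y_a/\sum_{a'\in G}y_{a'}$. Choosing a child according to $\pi$ and taking its candidate gives a draw from $\pi$. This uses $O(L)$ nats per state.

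**Descent.** Start at the root $G_0$, with the action of the stored table as incumbent $z_0$. For $l=1,\dots,d$, run a tournament on $G_{l-1}$ with incumbent $z_{l-1}$, obtaining $\pi_l$. Choose a child $G_l$ with probability $\pi_l(G_l)$ and let $z_l$ be its candidate. The outcome is the action $z_d$, and its *length* is
$$\iota_s=\sum_{l=1}^d\ln\frac{\pi_l(G_l)}{q(G_l|G_{l-1})}.$$

**Encoding.** To store the descents of a block, we choose its $m$ children at level $l$ jointly. Let $P$ and $Q$ be the products, over the block, of the distributions that $\pi_l$ and $q(\cdot|G_{l-1})$ induce on the two children. Let $r=P/Q$. Privately draw $x\sim P$ and then $y$ uniformly from $(0,r(x))$. A fresh part of the tape supplies independent codewords with law $Q$. Select the first codeword $x'$ with $r(x')\ge y$, move to the children it names, and store its index. The table can be decoded from the indices level by level.

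**Fit.** Divide the states by their labels into $b$ groups of size $J=N/b$, and let $q^{(1)}$ be uniform. In step $j=1,\dots,J$, form a batch by drawing one state uniformly from each group. Run a tournament at the root with prior $q^{(j)}$ and the table's actions as incumbents, and draw one action in each state. If $a$ is drawn $n(a)$ times, put $q^{(j+1)}(a)=(n(a)+1)/(b+K)$. Return the prior $q_\gamma=\frac1J\sum_{j\le J}q^{(j)}$.

To *test* $\gamma$ means to fit $q_\gamma$ and then run a descent with $(\gamma,q_\gamma)$ in every state, batch after batch along the ordering. We retain only $q_\gamma$ and an integer $\ell_\gamma$ within $1$ of $\sum_s\iota_s$. The *footprint* of $\gamma$ is $f(\gamma)=\ell_\gamma+c_1Lb(\gamma)$, where $c_1$ is a large absolute constant.

---

**Algorithm 1:** Learning within memory $B$.

Let $h_0$ be a constant table. Let $b_0$ be the largest power of two with $b_0\le N$ and $c_1Lb_0\le B$.

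For phases $k=1,2,\dots$:

1. Put $\eta=\eta_k=1/(2^kL)$ and $\Gamma=\min\{N,2b_{k-1}\}/\eta$. Test $\Gamma$.
2. *Top case.* If $f(\Gamma)\le B$, put $\gamma=\Gamma$ and $\alpha=1$.
3. *Bisection case.* Otherwise test $0$, and give up if $f(0)>B$. By bisection, find an integer $\gamma\in[1,\Gamma]$ with $f(\gamma-1)\le B<f(\gamma)$. Choose $\alpha$ so that $\alpha f(\gamma)+(1-\alpha)f(\gamma-1)=B$.
4. Put $\gamma_k=\gamma$ and $b_k=b(\gamma)$. Using fresh coins on the tape, give each state independently the pair $(\gamma,q_\gamma)$ with probability $\alpha$, and $(\gamma-1,q_{\gamma-1})$ otherwise. A state of the second kind treats each active visit as inactive with probability $1/\gamma$.
5. *Write.* Run encoded descents in all states, in batches of $b_k$ along the ordering. When a batch is finished, its new indices replace its old ones. Call the resulting table $h_k$.

The learner also gives up if a Poisson draw exceeds its slot or if memory $B$ would be exceeded. After giving up it plays a fixed action.

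---

A fit, or one sweep of descents over all states, is called a *pass*. A pass has at most $2KN/b$ slots and so lasts at most $32NK/\eta^2$ rounds. As long as $1/\eta_k\le T$, a phase has $O(L)$ passes. We pad phase $k$ to exactly $c_2NKL/\eta_k^2$ rounds, for an absolute constant $c_2\ge1$. If the game ends in the first phase, then (3) is trivial. We therefore assume that it does not, and then every phase that starts satisfies
$$1/\eta_k\le2\sqrt{T/(NKL)}\le\sqrt T.\tag{4}$$

We analyze an *ideal run*, in which memory is not capped and an overlong slot receives extra rounds off the clock. Let $\tilde h_t$ be the table stored in round $t$. The regret splits as
$$R(\rho)-\mathbb ER_t=\mathbb E\big[R(\rho)-R(\tilde h_t)\big]+\mathbb E\big[R(\tilde h_t(S_t),S_t)-R(A_t,S_t)\big].\tag{5}$$
The next two statements bound the two terms.

**Theorem 3.** *For suitable absolute constants $c_0$ and $c_1$, if $NI_\rho+c_0Lm\le B$, then the ideal run has the following properties.*

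*(a) With probability $1-O(1/T)$, none of the three reasons for giving up occurs.*

*(b) In every round $t$ of phase $k$, $\mathbb E[R(\rho)-R(\tilde h_t)]\le O(L\eta_k)$.*

**Lemma 1.** *Given the past, the expected sum of $\big(R(\tilde h_t(S_t),S_t)-R(A_t,S_t)\big)_+$ over a pass is $O(NKL/\eta)$.*

**Comments on Theorems 1 and 2.** Relabeling does not change $V$, so the two theorems match up to $\tilde O(\sqrt{NK})$ nats. This gap is $o(N)$ when $KL^3=o(N)$. In particular, let $H$ be the entropy of the histogram of actions in an optimal table. Memory $NH+\tilde O(\sqrt{NK})$ suffices for regret $\tilde O(\sqrt{NKT})$ against that table. If the optimal table is unique, memory below $NH-K\ln(N+1)$ forces linear regret under some relabeling. Note that memory is governed by information under the *uniform* distribution on states, whatever $p$ is.

A problem supported on $n$ states has an optimal table with $NI_h\le nL+2$. The standard lower bound $\Omega(\sqrt{nKT})$ for $T\ge nK$ (Auer et al., 2002, applied in each state) therefore shows that (3) is optimal up to logarithmic factors whenever (2) admits information $1/\mathrm{poly}(L)$ per state. For smaller budgets we do not claim that the regret is optimal.

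**Comments on Algorithm 1.** One can read $1/\gamma$ as the price of a nat in reward per round. Estimation errors harm a Gibbs distribution only to second order, and they waste $\tilde O(\eta\gamma)$ nats in total. A workspace of the same size is thus affordable, since each costs $\tilde O(\eta)$ reward per round. With this workspace a pass takes about $(N/\eta\gamma)\cdot K\cdot(\gamma/\eta)=NK/\eta^2$ rounds, and the price cancels. The tree lets us encode a distribution over $K$ actions while holding only a constant number of counters per state.

The result concerns memory only: the search for a codeword can take time exponential in $\tilde O(\sqrt{NK})$.

**Comparison with state-of-the-art.** A single stochastic bandit can be learned at a near-optimal rate with a constant number of words (Liau et al., 2018; see also Huang et al., 2026). The smallest memory that we know how to obtain from earlier work comes from running one such learner per state. It is $O(NL)$ bits, however simple the optimal policy is. Small-space algorithms for expert advice (Peng and Rubinstein, 2023) have regret polynomial in the number of experts, which is exponential here. Theorem 1 replaces $O(L)$ nats per state by $I_\rho+o(1)$, and it also covers budgets too small to hold the optimal table.

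Earlier applications of rate-distortion theory to bandits constrain other resources. Pase et al. (2022) limit the channel between a learner and its agents, and identify the entropy of the optimal action as the threshold for sublinear regret. Arumugam and Van Roy (2021) compress the learning target. Zou et al. (2026) limit the number of summaries of the history on which a decision may depend. In each case the learner or encoder has access to the full history or posterior. Havasi et al. (2019) encode a trained model block by block at a length close to its KL-divergence from a prior, but do not limit memory during training.

## 4 Example

The following values are calculated from the theorems, not simulated. Take $K=2$ and uniform $p$. Each action is best in half of the states, with the same gap everywhere. The reward of a policy is then determined by its probability $1-D$ of choosing the best action. The least information that achieves $D\le1/2$ is $1-H_2(D)$ bits, where $H_2$ is the binary entropy (Cover and Thomas, 1991).

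Let $N\to\infty$, with $T$ polynomial in $N$ and $T/(N\ln^3N)\to\infty$. Theorems 1 and 2 give the exact limit of the success rate that a learner can guarantee over all labelings.

| Memory, bits per state | Optimal rate of choosing the best action | Storing exact answers for a fixed subset of states |
|---|---|---|
| 0.01 | 55.9% | 50.5% |
| 0.1 | 68.4% | 55.0% |
| 0.5 | 89.0% | 75.0% |

## 5 Proofs of the Theorems

We need one lemma for each of four procedures. In Lemmas 2 and 3, fix a state $s$ and a prior $q$, and write
$$u(a)=\gamma p(s)R(a,s),\qquad g(a)=\frac{q(a)e^{u(a)}}{Z_s(\gamma,q)},\qquad\kappa_s=12\eta\gamma p(s)+\frac\eta N.$$
Note that $\sum_s\kappa_s=12\eta\gamma+\eta\le13b$. All four lemmas are conditional on the past at the start of the procedure.

**Lemma 2.** *A tournament on $G$ with incumbent $z$ satisfies:*

*(a) $\big|u(z)+\mathbb E\ln\sum_{a\in G}q(a)X_a-\ln\sum_{a\in G}q(a)e^{u(a)}\big|\le\kappa_s$.*

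*(b) $\mathbb E\,\mathrm{KL}(\pi\|g(\cdot|G))\le\kappa_s$.*

*(c) In each duel, the expected sum of $(R(z,s)-R(A_t,s))_+$ over the active visits to $s$ is at most $C$.*

**Lemma 3.** *For a descent, put $Y_s=\iota_s-u(z_d)+\ln Z_s(\gamma,q)$.*

*(a) The length $\iota_s$ and all its partial sums are at most $L$. For every $\varphi\ge0$, $\mathbb E[e^{-\iota_s}\varphi(z_d)]\le\sum_aq(a)\varphi(a)$.*

*(b) $\mathbb EY_s\le d\kappa_s$.*

*(c) $\mathbb E[\max_au(a)-u(z_l)]\le L+d\kappa_s$ for $1\le l\le d$.*

**Lemma 4.** *The selected codeword $x'$ has law $P$. With probability $1-O(mL\varepsilon)$, its index is at most $r(x')/\varepsilon^2$.*

**Lemma 5.** *With probability $1-O(NK\varepsilon)$, a fit returns $q_\gamma$ with $\Phi_\gamma(q_\gamma)\ge\Psi(\gamma)-O(Lb(\gamma))$.*

### Proof of Theorem 3

Until $c_1$ and $c_0$ have been chosen, constants hidden in $O(\cdot)$ do not depend on them.

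**Step 1: independence and concentration.** The numbers of active visits to different states in a slot are independent Poisson variables. By Lemma 4, encoding selects the children from their product law. Hence, given the past, the descents of a pass are independent. The law of each depends only on its state, its initial incumbent, and $(\eta,\gamma,q)$.

Call the collection of all priors, assigned pairs, descent outcomes, lengths, and decisions the *record*. Fits do not use the ordering, and in the ideal run no decision uses a codeword index. By induction over the passes, *the record is independent of the ordering*.

Let $\iota^{(k)}$ be the total length in the $k$-th write, with $\iota^{(0)}=0$. Let $\mathcal E$ be the event that all of the following hold.

1. No Poisson draw exceeds its slot, and the high-probability conclusions of Lemmas 4 and 5 always hold.
2. In every sweep of descents, $\sum_s\iota_s$ is within $O(Lm)$ of its conditional mean. For a write, this mean also averages over the assigned pairs.
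3. In every write, $\sum_s\ln Z_s$, evaluated at the assigned pairs, is within $O(Lm)$ of its conditional mean.
4. For every $k$ and every prefix of the ordering, of size $xN$, the lengths of the $k$-th write in that prefix sum to $x\iota^{(k)}\pm O(Lm)$.

We claim that $\mathbb P(\mathcal E^c)=O(1/T)$. A Poisson variable with mean at most $2b/\eta^2$ exceeds $16b/\eta^2$ with probability at most $e^{-12b/\eta^2}\le\varepsilon$.

By Lemma 3(a), $\iota_s\le L$ and $\mathbb P(\iota_s<-x)\le e^{-x}$. Truncating $\iota_s$ at $-5L$ thus changes it with probability at most $\varepsilon$ and changes its mean by at most $\varepsilon$. The two possible values of $\ln Z_s$ in item 3 differ by at most $L+1$. So all summands in items 2–4 have range $O(L)$.

Hoeffding's (1963) inequality now bounds each deviation by $O(L\min\{N,\sqrt{NL}\})=O(Lm)$, except with probability $O(\varepsilon)$. For item 4 we condition on the record and use the version for sampling without replacement. There are $O(T)$ slots and, by (4), $O(L^2)$ passes. The union bound gives $\mathbb P(\mathcal E^c)=O((T+NKL^4)\varepsilon)=O(1/T)$.

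For a tested $\gamma$, let $\bar\iota_\gamma$ and $\bar R_\gamma$ be the conditional means of the total length and of the reward of the table produced by descents with $(\gamma,q_\gamma)$. Apply Lemma 3(a) with $\varphi(a)=e^{\gamma'p(s)R(a,s)}$, use Jensen's inequality, and sum over $s$. This gives
$$\gamma'\bar R_\gamma-\bar\iota_\gamma\le\Psi(\gamma')\quad\text{for all }\gamma'\ge0.\tag{6}$$
Taking $\gamma'=0$ shows that $\bar\iota_\gamma\ge0$. On $\mathcal E$, Lemmas 3(b) and 5 and item 2 give
$$\gamma\bar R_\gamma-\bar\iota_\gamma\ge\Psi(\gamma)-O(Lb(\gamma)),\qquad\ell_\gamma=\bar\iota_\gamma\pm O(Lm).\tag{7}$$
In particular $f(0)\le(c_1+O(1))Lm\le B$ once $c_0$ is large enough.

**Step 2: memory.** We work on $\mathcal E$. Since $b(\gamma)/2\le b(\gamma-1)\le b(\gamma)$, the choice of $\alpha$ yields
$$\iota^{(k)}\le B-\tfrac12c_1Lb_k+O(Lm)\quad\text{for all }k\ge0,\tag{8}$$
$$\iota^{(k)}\ge B-c_1Lb_k-O(Lm)\quad\text{in the bisection case.}\tag{9}$$

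By Lemma 4, the indices of a block, written in a self-delimiting code, take the sum of its lengths plus $O(dL)$ nats. Over all blocks this overhead is $O(dLN/m)=O(Lm)$. At any time we hold $O(1)$ priors and count vectors, which take $O(KL)=O(Lm)$ nats, and $O(1)$ control variables of $O(L)$ nats each. A batch in progress takes $O(Lb)$ nats. This includes its new indices, by the bound on partial sums in Lemma 3(a).

All batches in phase $k$ have size at most $2b_{k-1}$. During the tests the memory is therefore at most $\iota^{(k-1)}+O(Lb_{k-1})$. When a fraction $x$ of the states has been rewritten, item 4 bounds it by
$$x\iota^{(k)}+(1-x)\iota^{(k-1)}+O(Lb_k)\le B-\tfrac14c_1Lb_k+O(Lb_k).$$
By (8), both bounds are below $B$ for a large absolute $c_1$, which we now fix. This proves (a).

**Step 3: the tables are long enough.** Write $\bar\iota_k$ and $\bar R_k$ for the means belonging to $\gamma_k$ in phase $k$. We show by induction that on $\mathcal E$, for a large absolute constant $c_3$,
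$$NI_\rho-\bar\iota_k\le c_3Lb_k\quad(k\ge1).\tag{10}$$
In the bisection case this follows from $f(\gamma_k)>B$ and (7). In the top case with $b_k=N$, it follows from $NI_\rho\le NL$. In the top case with $k=1$, it follows from $NI_\rho\le\min\{NL,B\}\le2c_1Lb_0$ and $b_1\ge b_0$.

What remains is the top case with $k\ge2$ and $b_k=2b_{k-1}$. Here $\gamma_k=4b_{k-1}/\eta_{k-1}\ge4\gamma_{k-1}$. Combining (7) for one of the two phases with (6) for the other, we get
$$\gamma_k(\bar R_k-\bar R_{k-1})\ge\bar\iota_k-\bar\iota_{k-1}-O(Lb_k),$$
$$\gamma_{k-1}(\bar R_k-\bar R_{k-1})\le\bar\iota_k-\bar\iota_{k-1}+O(Lb_k).$$
Multiply the first inequality by $\gamma_{k-1}/\gamma_k\le1/4$ and compare it with the second. This gives $\bar\iota_{k-1}-\bar\iota_k\le O(Lb_k)$. Hence $NI_\rho-\bar\iota_k\le\frac12c_3Lb_k+O(Lb_k)$, which proves (10).

**Step 4: reward.** Consider the $k$-th write. Put $\gamma=\gamma_k\ge1$ and $Y=\sum_sY_s$, where each $Y_s$ refers to the pair assigned to $s$. By the definition of $Y_s$,
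$$\gamma R(h_k)\ge\iota^{(k)}+\sum_s\ln Z_s-Y.$$
On $\mathcal E$, item 3, Lemma 5, and $\Psi(\gamma-1)\ge\Psi(\gamma)-1$ give $\sum_s\ln Z_s\ge\Psi(\gamma)-O(Lb_k)$. Together with (1),
$$\gamma\big(R(\rho)-R(h_k)\big)\le\big[NI_\rho-\iota^{(k)}+O(Lb_k)\big]+(Y-1)_+.\tag{11}$$

In the top case $b_k=\eta_k\gamma$, so by (10) and item 2 the bracket is at most $O(L\eta_k\gamma)$. In the bisection case, (9) bounds it by $-c_0Lm+O(Lb_k)$. Since $b_k\le m+2\eta_k\gamma$, this is again at most $O(L\eta_k\gamma)$ for a large absolute $c_0$, which we now fix.

Condition on the past before the pairs are assigned. Lemma 3(a) and independence give $\mathbb Ee^{-Y}\le1$. Since $(y-1)_+\le y-1+e^{-y}$, Lemma 3(b) gives
$$\mathbb E(Y-1)_+\le\mathbb EY\le13d\eta_k\gamma.$$
Dividing (11) by $\gamma$ and adding $\mathbb P(\mathcal E^c)$, we obtain
$$\mathbb E\big(R(\rho)-R(h_k)\big)_+=O(L\eta_k).\tag{12}$$
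This also holds trivially for $k=0$, with $\eta_0=1/L$.

Finally, fix a round $t$ of phase $k$. The record determines $h_{k-1}$, $h_k$, and the fraction $x$ of states rewritten so far. Given the record, the rewritten states form a uniformly random subset of that size. Unless the run has given up, which has probability $O(1/T)$,
$$\mathbb E[R(\tilde h_t)\mid\text{record}]=xR(h_k)+(1-x)R(h_{k-1}).$$
Now (b) follows from (12). ∎

### Proof of Theorem 1

Since $Lm\le2\sqrt{NKL^3}$, condition (2) implies the hypothesis of Theorem 3, with $O(L)$ nats to spare. By (5), Theorem 3(b), and Lemma 1, phase $k$ of the ideal run contributes at most $O(NKL^2/\eta_k)$ to the regret. By (4), the sum over phases is $O(\sqrt{NKL^3T})$. By Theorem 3(a), the actual run has at most $O(1)$ more regret.

We remove the tape by the argument of Newman (1991). For a tape $\omega$ and a problem $\theta=(p,R)$, let $F(\omega,\theta)\in[0,T]$ be the expected total reward. There is a set of $e^{O(NKL)}$ problems that approximates every $p$ within $T^{-2}$ in total variation and every $R$ within $T^{-2}$ entrywise. By coupling, this approximation changes $F(\omega,\theta)$ by at most $2$.

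By Hoeffding's inequality and the union bound, there is a list of $O(T^2NKL)$ tapes over which the average of $F$ is within $1$ of $\mathbb E_\omega F$ for every problem in the set. Build this list into the learner's update functions. In the first round the learner draws a position in the list and stores it. This costs $O(L)$ nats and $O(1)$ regret. ∎

### Proof of Theorem 2

We adapt the usual converse of rate-distortion theory. Present state $s$ under the label $\sigma(s)$, where $\sigma$ is a uniformly random permutation, and fix $t$. Given $M_{t-1}$, draw independently for every label $j$ an action $\phi(j)$ from the learner's rule for round $t$. Then $I(\sigma;\phi)\le H(M_{t-1})\le B$. Put $h=\phi\circ\sigma$ and $\rho(a|s)=\mathbb P(h(s)=a)$, so that $\mathbb ER_t=R(\rho)$.

Let $\nu$ be the normalized histogram of $h$, which is also that of $\phi$. Let $n_\nu\ge e^{NH(\nu)}(N+1)^{-K}$ be the number of tables with this histogram (Cover and Thomas, 1991). If $\sigma$ and $\phi$ were independent with the same marginals, $\nu$ would have the same law and $h$ would be uniform given $\nu$. The data processing inequality therefore gives
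$$B\ge\mathbb E\ln n_\nu-H(h\mid\nu).$$

The policy $\rho_\nu(a|s)=\mathbb P(h(s)=a\mid\nu)$ has marginal $\nu$. So for each value of $\nu$, the conditional entropy of $h$ is at most $\sum_sH(\rho_\nu(\cdot|s))=NH(\nu)-NI_{\rho_\nu}$. By convexity of mutual information in the policy,
$$B+K\ln(N+1)\ge\mathbb E\,NI_{\rho_\nu}\ge NI_\rho.$$
Thus $\mathbb ER_t\le V(B+K\ln(N+1))$. Sum over $t$ and pick a permutation whose total reward is at most the average. ∎

## 6 Discussion

The mutual information between states and actions is, to first order, the memory per state needed to learn a policy from bandit feedback. Three questions remain open. We do not know whether the regret can be lowered to $\tilde O(\sqrt{KBT})$ when $B\ll N$ without losing the leading constant in memory. The second-order terms of the two theorems, $\tilde O(\sqrt{NK})$ and $K\ln(N+1)$, do not match. Finally, a practical algorithm would need structured codes in place of random codewords.

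## Supplementary Material: Proofs of the Lemmas

**Proof of Lemma 2.** Consider a challenger $a\ne z$. The number of active visits to $s$ is Poisson with mean $n=2\gamma p(s)/\eta$. The counter's steps are independent, lie in $\{-1,0,1\}$, and have mean $\mu=(R(a,s)-R(z,s))/2$. Put
$$v_a=\eta n\mu=u(a)-u(z),\qquad w=\eta^2n=2\eta\gamma p(s).$$
The score is at most the value it would have without abandonment. The compound Poisson formula and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb EX_a^\theta\le e^{\theta v_a+\theta^2w}\quad(\theta=1,2).\tag{13}$$

Let $D_a\ge-C$ be the final counter and $\tau$ the number of steps taken. Wald's identity gives $\mathbb ED_a=\mu\,\mathbb E\tau$. If $\mu<0$, the expectation in (c) equals $-\mu\,\mathbb E\tau\le C$. Otherwise it is zero. This proves (c).

If $\mu\le0$, then $\eta\,\mathbb ED_a\ge v_a$. If $\mu>0$, extend the walk to an infinite one, independent of the number of visits. By the gambler's ruin formula, it ever reaches $-C$ with probability $(R(z,s)/R(a,s))^C\le e^{-2\mu C}$. Hence $\mathbb E\tau\ge n(1-e^{-2\mu C})$. Since $\mu e^{-2\mu C}\le1/C\le\eta$, in both cases
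$$\eta\,\mathbb ED_a\ge v_a-w.\tag{14}$$
Both (13) and (14) also hold for $a=z$, with $D_z=v_z=0$.

Put $U=\sum_Gq(a)X_a$ and $W=\sum_Gq(a)e^{v_a}$. Jensen's inequality and (13) give $\mathbb E\ln U\le\ln W+w$. Moreover, $e^{\eta D_a}\le X_a+\varepsilon$ and $U\ge q(z)\ge1/(NK)$. By convexity of log-sum-exp and (14),
$$\mathbb E\ln U\ge\mathbb E\ln\sum_Gq(a)e^{\eta D_a}-NK\varepsilon\ge\ln W-w-NK\varepsilon.\tag{15}$$

The rounding rule ensures that $0\le y_a\le q(a)X_a$ and $\sum_ay_a\ge(1-K\varepsilon)U$. Therefore
$$\mathrm{KL}(\pi\|g(\cdot|G))\le\ln\sum_G\frac{\pi(a)^2}{g(a|G)}\le\ln\sum_Gq(a)X_a^2e^{-v_a}+\ln W-2\ln U+4K\varepsilon.$$
By Jensen's inequality, (13), and (15), the expectation is at most $6w+4NK\varepsilon$. This is at most $\kappa_s$, because $\eta\ge1/T$. So (b) holds, and the two bounds on $\mathbb E\ln U$ give (a). ∎

**Proof of Lemma 3.** The partial sum up to level $l$ is at most $\ln(1/q(G_l))\le L$. Let $\varphi(G)$ be the mean of $\varphi$ under $q(\cdot|G)$. Given everything before the choice of $G_l$,
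$$\mathbb E\left[\frac{q(G_l|G_{l-1})}{\pi_l(G_l)}\,\varphi(G_l)\right]\le\varphi(G_{l-1}).$$
Iterating from $l=d$ down to $l=1$ proves (a).

We have $Y_s=\sum_l\ln\big(\pi_l(G_l)/g(G_l|G_{l-1})\big)$. Given the tournament at level $l$, the mean of the $l$-th term is a KL-divergence between distributions on two children. It is at most $\mathrm{KL}(\pi_l\|g(\cdot|G_{l-1}))$, so Lemma 2(b) proves (b).

For (c), write
$$\ln Z_s-u(z_l)=\ln\frac{q(z_l)}{g(z_l)}=\sum_{i<l}\ln\frac{q(G_i|G_{i-1})}{g(G_i|G_{i-1})}+\ln\frac{q(z_l|G_{l-1})}{g(z_l|G_{l-1})}.$$
Given the earlier levels and the weights at its own level, $G_i$ is drawn according to $\pi_i$, and $z_l$ according to $\pi_l$. The conditional mean of each term thus has the form $\mathrm{KL}(\pi\|g)-\mathrm{KL}(\pi\|q)$, on children or on actions. By Lemma 2(b), each term has expectation at most $\kappa_s$. Finally, $\ln Z_s\ge\max_au(a)-L$. ∎

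**Proof of Lemma 4.** The pair $(x,y)$ has density $Q(x)\mathbb I\{0<y\le r(x)\}$. So $y$ has density $F(y)=Q(r\ge y)$, and given $y$ the law of $x$ is $Q(\cdot\mid r\ge y)$. This is also the conditional law of $x'$, and hence $x'\sim P$.

Given $y$, the index is geometric with mean $1/F(y)$. It exceeds $1/(\varepsilon F(y))$ with probability at most $\varepsilon$. Since $r\le e^{mL}$,
$$\mathbb P\big(yF(y)<\varepsilon\big)\le\int_0^{e^{mL}}\min\{1,\varepsilon/y\}\,dy=\varepsilon(1+mL+5L).$$
Outside these two events the index is at most $y/\varepsilon^2\le r(x')/\varepsilon^2$. ∎

**Proof of Lemma 5.** We use a stochastic version of Arimoto's telescoping argument. Let $X_s$ be the score vector of a root tournament in state $s$, and let $z_s$ be its incumbent. The law of $X_s$ does not depend on the prior. Put
$$\tilde\Phi(q)=\sum_s\big(\gamma p(s)R(z_s,s)+\mathbb E\ln\langle q,X_s\rangle\big).$$
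This function is concave, and by Lemma 2(a) it is within $13b$ of $\Phi_\gamma$ on priors. If $q^*$ maximizes $\Phi_\gamma$, then the prior $q'=(1-1/N)q^*+1/(NK)$ satisfies $\Phi_\gamma(q')\ge\Psi(\gamma)-2$. It therefore suffices to show that $\tilde\Phi(q')-\tilde\Phi(q_\gamma)\le O(Lb)$.

Define
$$\pi_s^q(a)=\frac{q(a)X_{s,a}}{\langle q,X_s\rangle},\qquad\bar\pi^q=\frac1N\sum_s\mathbb E\pi_s^q,\qquad\nu=\bar\pi^{q'}.$$
Rounding changes the law of each of the $N$ draws of a fit by at most $K\varepsilon$ in total variation. At a cost of $NK\varepsilon$ in probability, we may thus assume that they are exact draws from $\pi_s^q$.

We have the identity
$$\ln\frac{\langle q',X_s\rangle}{\langle q,X_s\rangle}=\sum_a\pi_s^{q'}(a)\ln\frac{q'(a)}{q(a)}-\mathrm{KL}(\pi_s^{q'}\|\pi_s^q).$$
Take expectations and sum over $s$. Joint convexity of the KL-divergence and $\mathrm{KL}(\nu\|q')\ge0$ give
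$$\tilde\Phi(q')-\tilde\Phi(q)\le N\big[\mathrm{KL}(\nu\|q)-\mathrm{KL}(\nu\|\bar\pi^q)\big].$$
Write $\bar\pi_j=\bar\pi^{q^{(j)}}$ and $\zeta_j=\sum_a\nu(a)\ln\big(\bar\pi_j(a)/q^{(j+1)}(a)\big)$. By concavity and telescoping,
$$\tilde\Phi(q')-\tilde\Phi(q_\gamma)\le b\Big(\ln K+\sum_{j\le J}\zeta_j\Big).\tag{16}$$

Given the earlier steps, $n(a)$ is a sum of independent Bernoulli variables with total mean $b\bar\pi_j(a)$. Hence
$$\mathbb E\frac1{1+n(a)}=\int_0^1\mathbb Ex^{n(a)}\,dx\le\int_0^1e^{-b\bar\pi_j(a)(1-x)}\,dx\le\frac1{b\bar\pi_j(a)}.$$
By Jensen's inequality, the conditional mean of $e^{\zeta_j}$ is at most $1+K/b$. So $\mathbb Ee^{\sum_j\zeta_j}\le e^{NK/b^2}\le e$. By Markov's inequality, $\sum_j\zeta_j\le1+5L$ with probability at least $1-\varepsilon$. Substituting into (16) completes the proof. ∎

**Proof of Lemma 1.** The learner departs from its table only in active visits to states of the batch. Split the loss in such a visit into the loss of the played action against the incumbent and the loss of the incumbent against the table.

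By Lemma 2(c), the first part contributes at most $C$ per state and slot. The second part vanishes in root tournaments. In other tournaments, its expectation per state and slot is at most
$$\frac{2\gamma p(s)}\eta\,\mathbb E\Big[\max_aR(a,s)-R(z_l,s)\Big]\le\frac2\eta(L+d\kappa_s),$$
by Lemma 3(c).

A fit consists of $N$ root tournaments of $K$ slots each. In a sweep of descents, every state takes part in fewer than $2K$ slots. In both cases the total is at most
$$2K\Big(NC+\frac2\eta(NL+13db)\Big)=O(NKL/\eta),$$
since $b\le N$ and $d=O(L)$. ∎
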